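# Classifying the Convergent Window Lengths of Sliding Least Squares using Gegenbauer Zeros

Claude

*Autonomous unpublished manuscript*

**Abstract.** Efrem's *sliding Linear Least Squares (sLLSQ)* method estimates the $k$ unknown constants of an asymptotic formula from $m$ consecutive terms of a sequence. It can converge for one window length $m$ and diverge for another. We determine what the set of convergent lengths can be. For every multi-parameter asymptotic form in Efrem's list and every sequence of that form, the set is empty, or a single length $m\ge k+2$, or all lengths with $m-k$ odd, or all lengths. Each possibility occurs. The relative error is only assumed to tend to zero. The proof rests on an arithmetic theorem: for $k\in\{2,3,4\}$, Gegenbauer polynomials $C_n^{(k)}$ of different degrees have no common nonzero zero. For each $k\ge5$, we prove both results up to finitely many possible exceptions, which we bound explicitly.

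**Contents.** 1. Introduction. 2. The Window Problem. 3. Theoretical Analysis and Main Results. 4. Applications in Analytic Combinatorics. 5. Comparison with the Ratio Method. 6. Examples. 7. Final Remarks and Open Problems. Appendix A. Mathematical Background. Appendix B. Omitted Proofs.

## 1. Introduction

The sLLSQ method [4] has one tuning parameter, the length of its window. This paper answers the following question about it.

> *If sLLSQ learns the asymptotics of a sequence with some window lengths, with which other lengths must it succeed?*

### 1.1. Motivation

Analytic combinatorics often proves a formula such as $f(n)\sim\alpha_1n^{\alpha_2}\alpha_3^n$ without determining the constants. Efrem [4] computes them by fitting $\log f$ on a sliding window, and shows that oscillations in the error term can make the estimates diverge.

The role of the window length is left unresolved there. Section 3.3 of [4] gives a sufficient condition under which a longer window does no harm. It also gives an error term, of leading order $(-1)^n/n$, for which the bounds prove convergence when $m=3$ but not when $m=4$. One might expect other oscillations to produce other patterns, such as convergence exactly for the multiples of $3$, or exactly for two prescribed lengths. We show that this does not happen for the forms of [4].

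### 1.2. Related Work

Polynomial least squares on a sliding window is a linear filter [8]. For moving averages with *constant* weights, comparing convergence through the zeros of the weight polynomials is a classical idea in summability theory [1]. The weights of sLLSQ vary with $n$, so this idea needs a second-order refinement.

Our problem leads to common zeros of the Gegenbauer polynomials $C_n^{(k)}$ with integer $k\ge2$. For parameter $1/2$, the absence of common nonzero zeros was conjectured by Stieltjes and recently proved by Deng [3], using $2$-adic Newton polygons. See also Kadets and Mangoubi [6] and Nguyen-Dang [7]. As far as we know, these results do not cover integer parameters.

For $k=2$, the zeros correspond to solutions of $\tan m\theta=m\tan\theta$. Gutkin [5] asked whether two such equations can share a solution in $(0,\pi/2)$, and Cyr [2] proved that no such solution is a rational multiple of $\pi$. This is by far the easiest case below, and the arithmetic substance of this paper lies in $k\ge3$. We use the classical Padé approximants to $z^m$, as in the Thue–Siegel hypergeometric method.

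### 1.3. Summary of Contributions and Outline

The main result is the classification in Theorem 3.6. It follows from Theorem 3.3, on common zeros, and Theorem 3.5, which transfers convergence from two windows to the others. The results are complete for $k\le4$, which covers all eleven forms in [4]. For each $k\ge5$, finitely many pairs of lengths remain undecided. Sections 4–6 give consequences, including a linear recurrence sequence for which sLLSQ converges only when $m=5$.

### 1.4. Notation

Throughout, $\ell:=k-1$. The pseudoinverse of $\mathbf A$ is $\mathbf A^\dagger$, and $\mathbf A^\dagger(j,:)$ is its $j$-th row. The sum of the absolute values of the coefficients of a polynomial $B$ is $\|B\|_1$. Window lengths are fixed as $n\to\infty$, and $\Theta$-estimates refer to absolute values.

A *filter of order $r$* is an operator $(Fu)(n)=\sum_{i=0}^rq_i(n)u(n+i)$, defined for large $n$, whose coefficients have finite limits $q_i(\infty)$. Its *symbol* is $\sum_iq_i(\infty)z^i$.

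## 2. The Window Problem

### 2.1. The General Problem

Suppose that
$$\log f(n)=\sum_{j=1}^k\gamma_j\varphi_j(n)+w(n),\qquad w(n)=o(1),\tag{2.1}$$
with known functions $\varphi_j$ and unknown real constants $\gamma_j$. For $m\ge k$, let $\mathbf A_m=[\varphi_j(n+i)]_{0\le i<m,\ 1\le j\le k}$. The sLLSQ estimate is
$$\mathbf y^{(m)}_n:=\mathbf A_m^\dagger\,[\log f(n),\dots,\log f(n+m-1)]^{\mathrm T}.$$
We write $e_j^{(m)}(n):=y^{(m)}_{j,n}-\gamma_j$ and define the *sets of convergent lengths*
$$\mathcal W_j(f):=\{m\ge k: e_j^{(m)}(n)\to0\},\qquad\mathcal W(f):=\bigcap_{j=1}^k\mathcal W_j(f).$$
The problem is to describe all sets of this kind. Two of them will be
$$\mathcal M:=\{k,k+1,k+2,\dots\},\qquad\mathcal O:=\{k+1,k+3,k+5,\dots\}.$$

### 2.2. Perspective

Each window suppresses finitely many frequencies of oscillation. It can succeed where another window fails if the error oscillates at one of those frequencies. The key question is therefore whether two windows suppress a common frequency. The two-radius theorems of integral geometry [10] have the same structure.

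## 3. Theoretical Analysis and Main Results

We make two standing assumptions.

**Assumption 3.1.** We have $k\ge2$, and $f$ satisfies (2.1).

**Assumption 3.2.** The functions $\varphi_j(x)=x^{\xi_j}(\log x)^{\mu_j}$ are distinct, with real $\xi_j\ge0$, integers $\mu_j\ge0$, and $\varphi_1=1$. If the list contains $x^\xi(\log x)^\mu$ with $\mu\ge1$, then it contains $x^\xi(\log x)^{\mu-1}$.

Let $\bar\mu_j$ be the largest power of $\log x$ that accompanies $x^{\xi_j}$ in the list.

### 3.1. Zeros of the Window Polynomials

The *window polynomial* of length $m\ge k$ is
$$P_m(z)=P_{m,k}(z):=\sum_{i=0}^{m-k}\binom{i+\ell}{\ell}\binom{m-1-i}{\ell}z^i .$$
Its zeros are simple, lie on the unit circle, and differ from $1$. Moreover, $P_m(-1)=0$ if and only if $m\in\mathcal O$ (Appendix A.1). Put
$$M_k:=0\quad(k=2,3,4),\qquad M_k:=600k^3(\log k)^2\quad(k\ge5).$$

**Theorem 3.3 (Common zeros).** *Let $2\le k\le m<m'$ and $m'>M_k$. Then $P_m$ and $P_{m'}$ have no common zero, except possibly $-1$. Equivalently, $C^{(k)}_{m-k}$ and $C^{(k)}_{m'-k}$ have no common nonzero zero.*

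*Proof.* See Appendix B.1. ∎

### 3.2. Longer Windows as Moving Averages

Fix $j$ and define the linear operator
$$(E_mw)(n):=\mathbf A_m^\dagger(j,:)\,[w(n),\dots,w(n+m-1)]^{\mathrm T}.$$
Whenever $\mathbf A_m$ has rank $k$, we have $e_j^{(m)}=E_mw$.

**Lemma 3.4.** *There is a function $\Lambda_j(x)=x^{\ell-\xi_j}\pi_j(\log x)$, with $\pi_j$ a polynomial of exact degree $\bar\mu_j-\mu_j$, such that the following statements hold for every $m\ge k$.*

1. *For large $n$, the matrix $\mathbf A_m$ has rank $k$. The operator $\Lambda_j(n)^{-1}E_m$ is a filter with symbol $(z-1)^\ell P_m(z)/(\ell!\,P_m(1))$, and its coefficients converge at the rate $O(1/n)$.*
2. *We have $E_m=W_mE_k$, where $W_m$ is a filter of order $m-k$ with symbol $P_m(z)/P_m(1)$. For large $n$, its coefficients are positive and sum to $1$.*
3. *Let $w^\circ(n):=(-1)^n|\Lambda_j(n)|^{1/(2k-1)}$ and $u^\circ:=E_kw^\circ$. Then $u^\circ=\Theta(|\Lambda_j|^{2k/(2k-1)})$, and $W_mu^\circ=O(n^{-2}u^\circ)$ for every $m\in\mathcal O$.*

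*Proof.* See Appendix B.2. ∎

The zero $P_m(-1)=0$ accounts for only one factor $1/n$ in Statement 3. The point is that a single sequence $w^\circ$ gains a second factor for all $m\in\mathcal O$ at once.

### 3.3. The Two-Window Theorem

**Theorem 3.5.** *Let $k\le m<m'$ and $m'>M_k$, and fix $j$.*

1. *Suppose that $m$ and $m'$ are not both in $\mathcal O$. For every $m''\ge k$ there are constants $C,L$, independent of $f$, such that for large $n$*
$$|e_j^{(m'')}(n)|\le C\max_{0\le i\le L}\Big(|e_j^{(m)}(n+i)|+|e_j^{(m')}(n+i)|\Big).$$
2. *If $m,m'\in\mathcal O\cap\mathcal W_j(f)$, then $\mathcal O\subseteq\mathcal W_j(f)$. The same conclusion follows from $k+1\in\mathcal W_j(f)$ alone.*

*Proof.* Let $F,F'$ be filters of orders $r<r'$ whose symbols are coprime and have degrees $r,r'$. Consider the map from $(u(n+i))_{0\le i<r+r'}$ to the values $(Fu)(n+i)$, $0\le i<r'$, and $(F'u)(n+i)$, $0\le i<r$. Its matrix tends to the Sylvester matrix of the symbols, which is invertible. Hence, for large $n$,
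$$|u(n)|\le C\max_{0\le i<r'}\big(|(Fu)(n+i)|+|(F'u)(n+i)|\big).\tag{3.1}$$

Let $u:=E_kw$. In Statement 1, $P_m$ and $P_{m'}$ are coprime by Theorem 3.3. Apply (3.1) to $W_m,W_{m'}$, and then use $e_j^{(m'')}=W_{m''}u$.

For Statement 2, let $v:=W_{k+1}u=q_0(n)u(n)+q_1(n)u(n+1)$, where $q_0,q_1\to1/2$. For any $m''\in\mathcal O$, eliminating the shifts of $u$ one at a time gives
$$W_{m''}=F_{m''}W_{k+1}+r_{m''}(n).$$
Here $r_{m''}(n)$ is a scalar, and $F_{m''}$ is a filter of order $m''-k-1$ with symbol proportional to $P_{m''}(z)/(1+z)$. Applying this identity to $u^\circ$ shows that $r_{m''}(n)=O(n^{-2})$. Therefore
$$e_j^{(m'')}(n)=(F_{m''}v)(n)+O(n^{-2})\,u(n).\tag{3.2}$$

The symbols of $F_m$ and $F_{m'}$ are coprime, by Theorem 3.3 and the simplicity of the zeros. Thus (3.1) and (3.2) give, for some $L$,
$$v(n)=o(1)+O(n^{-2})\max_{0\le i\le L}|u(n+i)|.\tag{3.3}$$
This holds trivially when $k+1\in\mathcal W_j(f)$. By (3.2) and (3.3), it remains to prove that $u(n)=o(n^2)$.

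Since $w=o(1)$, we have $u=o(\Lambda_j)$. This suffices when $\ell-\xi_j<2$. Otherwise $|u^\circ(n)|=n^{\sigma+o(1)}$ with $\sigma>\ell-\xi_j\ge2$, so $g:=u/u^\circ$ tends to zero. Put $g^*(n):=\sup_{n'\ge n}|g(n')|$. We have
$$v(n)=g(n)\,(W_{k+1}u^\circ)(n)+q_1(n)\,u^\circ(n+1)\,\big(g(n+1)-g(n)\big).$$
By Lemma 3.4 and (3.3),
$$|g(n+1)-g(n)|\le n^{-\sigma+o(1)}+O(n^{-2})\,g^*(n).$$
Summing the tails gives $g^*(n)\le n^{1-\sigma+o(1)}+O(1/n)\,g^*(n)$. Hence $|u(n)|\le n^{1+o(1)}$, as required. ∎

### 3.4. Classification of the Convergent Lengths

**Theorem 3.6.** *Let Assumptions 3.1 and 3.2 hold.*

1. *If $k\le4$, then each of the sets $\mathcal W(f)$ and $\mathcal W_j(f)$ is one of*
$$\varnothing,\qquad\{m\}\ \text{ with }m\ge k+2,\qquad\mathcal O,\qquad\mathcal M.\tag{3.4}$$
2. *If $k\ge5$, then each of these sets is of type (3.4) or is contained in $[k+2,M_k]$.*
3. *For every $\boldsymbol\gamma$, each of $\varnothing$, $\mathcal O$ and $\mathcal M$ equals $\mathcal W(f)$ for some $f$. So does every $\{m\}$ with $m\ge k+2$ and $m>M_k$.*

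*Proof.* Let $\mathcal W$ be one of the sets in question. If $k\in\mathcal W$, then $\mathcal W=\mathcal M$ by Lemma 3.4. If $k+1\in\mathcal W$, then $\mathcal W\supseteq\mathcal O$ by Theorem 3.5.

Now suppose that $\mathcal W$ has at least two elements, one of which exceeds $M_k$. If $\mathcal W\subseteq\mathcal O$, then $\mathcal W=\mathcal O$ by Statement 2 of Theorem 3.5. Otherwise $\mathcal W$ contains a pair to which Statement 1 of that theorem applies, and $\mathcal W=\mathcal M$. This proves Statements 1 and 2.

The choice $w=0$ gives $\mathcal M$. Next, take $|\zeta|=1$, $\zeta\ne1$, and $w(n):=\operatorname{Re}(\zeta^n)/\Lambda_1(n)$ for large $n$. We have $|\Lambda_1|\to\infty$, and $\Lambda_j=o(\Lambda_1)$ for $j\ge2$. By Lemma 3.4, all errors with $j\ge2$ tend to zero, while
$$e_1^{(m)}(n)=\frac{\operatorname{Re}\big(\zeta^n(\zeta-1)^\ell P_m(\zeta)\big)}{\ell!\,P_m(1)}+o(1).$$
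Consequently,
$$\mathcal W(f)=\{m\ge k:P_m(\zeta)=0\}.\tag{3.5}$$
A transcendental $\zeta$ gives $\varnothing$, and $\zeta=-1$ gives $\mathcal O$. If $m\ge k+2$ and $m>M_k$, a nonreal zero of $P_m$ gives $\{m\}$ by Theorem 3.3. ∎

## 4. Applications in Analytic Combinatorics

The forms AF-1 to AF-10 of [4] satisfy Assumption 3.2 with $k\le4$. Table 1 lists the outcome. For the remaining form AF-11, the error is an average of $m$ values of $w$, so every length converges.

**Table 1.** Possible sets of convergent lengths, besides $\varnothing$ and $\mathcal M$. Here $\xi\in\{1,\frac23,\frac12,\frac13\}$.

| Forms | $\varphi_1,\dots,\varphi_k$ | Orders of $\Lambda_1,\dots,\Lambda_k$ | Possible sets |
|---|---|---|---|
| AF-1 | $1,\ \log n,\ n,\ n\log n$ | $n^3\log n,\ n^3,\ n^2\log n,\ n^2$ | $\{5,7,9,\dots\}$; $\{m\}$, $m\ge6$ |
| AF-2 to AF-5 | $1,\ \log n,\ n^\xi$ | $n^2\log n,\ n^2,\ n^{2-\xi}$ | $\{4,6,8,\dots\}$; $\{m\}$, $m\ge5$ |
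| AF-6 to AF-9 | $1,\ n^\xi$ | $n,\ n^{1-\xi}$ | $\{3,5,7,\dots\}$; $\{m\}$, $m\ge4$ |
| AF-10 | $1,\ \log n$ | $n\log n,\ n$ | $\{3,5,7,\dots\}$; $\{m\}$, $m\ge4$ |

**Remark 4.1.** Rates transfer as well. Let $h(n+1)=O(h(n))$. If $e_j^{(m)}=O(h)$ for $m=k$, or for two lengths not both in $\mathcal O$, then $e_j^{(m)}=O(h)$ for every $m$. In particular, the rates that [4] tabulates for $m=k$ hold for all window lengths.

## 5. Comparison with the Ratio Method

Let $f(n)\sim\alpha_1n^{\alpha_2}\alpha_3^n$ and $r_n:=f(n+1)/f(n)$. The ratio method estimates $\alpha_2$ by $\kappa_n:=n^2(1-r_n/r_{n-1})$. Taking second differences gives
$$y^{(3)}_{2,n-1}=\frac{\log(1-\kappa_n/n^2)}{\log(1-1/n^2)}.$$
So $\kappa_n\to\alpha_2$ if and only if $3\in\mathcal W_2(f)$, and Theorem 3.6 yields the following.

**Corollary 5.1.** *The ratio estimate $\kappa_n$ converges to $\alpha_2$ if and only if the sLLSQ estimate of $\alpha_2$ does so for two window lengths that are not both even. In that case it does so for every length.*

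## 6. Examples

### 6.1. The Alternating Error Term

Consider AF-6 with $w(n)=\beta_1(-1)^n/n+O(n^{-2})$ and $\beta_1\ne0$, as in [4, Section 3.3]. Lemma 3.4 shows that sLLSQ converges for every odd $m$ and diverges for every even $m$.

### 6.2. A Linear Recurrence Sequence Learned Only with Length Five

Let $t_0=2$, $t_1=-3$ and $t_n=-3t_{n-1}-4t_{n-2}$. Put
$$f(n):=n^22^n-t_n=5,\ 15,\ 63,\ 287,\ 743,\ \dots$$
This sequence has the form AF-2, with $w(n)=-2\operatorname{Re}(\zeta^n)/n^2+O(n^{-4})$ and $2\zeta^2+3\zeta+2=0$.

Since $P_{5,3}(z)=3(2+3z+2z^2)$, the three errors for $m=5$ are $O(\log n/n)$, $O(1/n)$ and $O(1/n^2)$. For every other $m$, Theorem 3.3 gives $P_m(\zeta)\ne0$. The estimate of $\log\alpha_1$ is then unbounded, and that of $\alpha_2$ does not converge.

### 6.3. A Perturbed Factorial Learned Only with Length Seven

For $n\ge3$, let $f(n):=n!+2\cos(2\pi n/3)\,(n-3)!$, which has the form AF-1. The contribution of $n!$ to the errors tends to zero for $m=4$ by [4, Section 6.3], and hence for every $m$. The rest of $w(n)$ is $2\cos(2\pi n/3)/n^3+O(n^{-4})$. Since $P_{7,4}(z)=20(1+z)(1+z+z^2)$, we obtain $\mathcal W(f)=\{7\}$.

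## 7. Final Remarks and Open Problems

For the forms of [4], the only way for sLLSQ to succeed with several lengths but not with all of them is to succeed exactly on $\mathcal O$. Two questions remain.

- Can $M_k$ be replaced by $0$ for $k\ge5$? We have not proved this. By (3.5), a set outside (3.4) occurs exactly when two window polynomials share a zero other than $-1$. For each $k$, Theorem 3.3 reduces the question to finitely many polynomial gcd computations.
- Which roots of unity other than $-1$ are zeros of window polynomials? Primitive cube roots occur for $(k,m)=(4,7)$ and $(12,17)$. We know no other example with $k\ge2$.

## Appendix A. Mathematical Background

### A.1. Gegenbauer Polynomials

The polynomials $C_n^{(k)}$ have generating function $(1-2xT+T^2)^{-k}$. Their zeros are simple and lie in $(-1,1)$, and $0$ is a zero exactly when $n$ is odd. Consecutive polynomials are coprime [9, §3.3, §4.7].

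Since $P_m(z)$ is the coefficient of $T^{m-k}$ in $((1-T)(1-zT))^{-k}$,
$$P_m(e^{2\mathrm i\theta})=e^{\mathrm i(m-k)\theta}C^{(k)}_{m-k}(\cos\theta).$$
For $1\le n<n'$, the three-term recurrence shows that, modulo $C^{(k)}_n$, the polynomial $C^{(k)}_{n'}$ equals $C^{(k)}_{n-1}$ times a polynomial of degree $n'-n-1$. Hence
$$\deg\gcd(P_m,P_{m'})\le\min(m-k,\ m'-m-1)\qquad(m<m').\tag{A.1}$$

### A.2. Discrete Chebyshev Polynomials

Let $T_0,\dots,T_{m-1}$ be the monic orthogonal polynomials for the counting measure on $t_i=i-(m-1)/2$, $0\le i<m$. Let $T_m:=\prod_i(t-t_i)$. Each $T_r$ has the parity of $r$. By [9, §2.8], with $\Delta$ the forward difference in $i$,
$$T_r(t_i)=\frac{r!^3}{(2r)!}\Delta^r\left[\binom ir\binom{i-m}r\right],\qquad\|T_r\|^2=\frac{r!^4}{(2r)!}\binom{m+r}{2r+1}.$$
The last binomial coefficient equals $P_{m,r+1}(1)$. Summation by parts gives
$$\sum_{i=0}^{m-1}T_r(t_i)z^i=\frac{r!^3}{(2r)!}(z-1)^rP_{m,r+1}(z).\tag{A.2}$$
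We also have $tT_\ell=T_{\ell+1}+\beta T_{\ell-1}$, where
$$\beta=\frac{\|T_\ell\|^2}{\|T_{\ell-1}\|^2}=\frac{\ell^2(m^2-\ell^2)}{4(4\ell^2-1)}.$$

Let $\tau_r:=\sum_i(-1)^iT_r(t_i)$. The value $P_{m,r+1}(-1)$ is $\binom{(m+r-1)/2}{r}$ when $m-r$ is odd, and $0$ otherwise. Substitution in (A.2) yields
$$\tau_\ell=0\quad\text{and}\quad\ell\,\tau_{\ell+1}=k\beta\,\tau_{\ell-1}\qquad(m\in\mathcal O).\tag{A.3}$$

### A.3. A Two-Term Formula

Put $s:=z/(1-z)$ and
$$Q(\nu)=Q(\nu;s):=\sum_{r=0}^\ell\frac{(\ell+r)!}{r!\,(\ell-r)!}(-s)^r\prod_{i=r+1}^\ell(\nu-i).$$
The value $-P_m(z)$ is the sum of the residues of $T^{\ell-m}((1-T)(1-zT))^{-k}$ at $T=1$ and $T=1/z$. Writing $1-zT=(1-z)(1+s(1-T))$, we find that the first residue is $-(1-z)^{-k}Q(m)/\ell!$ for every integer $m$. The second reduces to the first under either substitution $T\mapsto1/(zT)$ or $T\mapsto T/z$. The two computations give
$$\ell!\,(1-z)^kP_m(z)=Q(m)-z^mQ(-m),\qquad Q(-m;s)=(-1)^\ell Q(m;-1-s).\tag{A.4}$$

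Define integer polynomials of degree $\ell$ by
$$B_m(z):=\frac{(1-z)^\ell Q(m)}{\ell!}=\sum_{r=0}^\ell\binom{\ell+r}r\binom{m-1-r}{\ell-r}(-z)^r(1-z)^{\ell-r}$$
and $A_m(z):=z^\ell B_m(1/z)$. Then
$$(1-z)^{2\ell+1}P_m=B_m-z^mA_m.\tag{A.5}$$
The Wronskian of $B_m$ and $z^mA_m$ has degree $m-1+2\ell$ and is divisible by $z^{m-1}(1-z)^{2\ell}$. So it vanishes only at $0$ and $1$. Since $B_m(0)B_m(1)\ne0$, *the polynomial $B_m$ is squarefree and coprime to $A_m$.*

The coefficients of $B_m$ alternate in sign, so $\|B_m\|_1=B_m(-1)\le2^\ell\binom{m+\ell}\ell$. For $\ell=1,2,3$, the exact values are $2m$, $2(m^2-1)$ and $\frac43m(m^2-4)$. Therefore
$$\|B_m\|_1\le2m^\ell\quad(\ell\le3),\qquad\|B_m\|_1\le(2m)^\ell\quad(\ell\ge4).\tag{A.6}$$

## Appendix B. Omitted Proofs

Auxiliary symbols are local to each subsection.

### B.1. Proof of Theorem 3.3

Suppose that $\zeta\ne-1$ is a common zero of $P_m$ and $P_{m'}$. Let $G\in\mathbb Z[z]$ be its primitive minimal polynomial, of degree $d$ and leading coefficient $a>0$. The roots of $G$ are nonreal and lie on the unit circle. So $d$ is even and $G(0)=a$. By (A.1),
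$$2\le d\le\min(m-k,\ m'-m-1).\tag{B.1}$$
In particular, $m\ge k+2$ and $m'\ge m+3$. Given a prime $p$, we write $v$ for a valuation on $\overline{\mathbb Q}$ with $v(p)=1$.

#### Step 1. The case $a=1$

By Kronecker's theorem, $-\zeta$ is a root of unity, of order $q\ge3$. Choose the conjugate $z=-e^{2\mathrm i\alpha}$ with $\alpha=\pi/q$. Then $-s=e^{\mathrm i\alpha}/(2\cos\alpha)$, and for $\nu\in\{m,m'\}$,
$$\Sigma_\nu:=\frac{Q(\nu)}{(\nu-1)\cdots(\nu-\ell)}=\sum_{r=0}^\ell h_r(\nu)e^{\mathrm ir\alpha},\qquad h_r(\nu):=\frac{(\ell+r)!\,(2\cos\alpha)^{-r}}{r!\,(\ell-r)!\,(\nu-1)\cdots(\nu-r)}>0 .$$
Since $-1-s=\bar s$, equation (A.4) gives $\Sigma_\nu=(-1)^\ell z^\nu\overline{\Sigma_\nu}$. Thus the argument of a nonzero $\Sigma_\nu$ is a multiple of $\alpha/2$, and a multiple of $\alpha$ when $q$ is even.

If $\nu\ge2k^2$, then $h_{r+1}/h_r\le1/(2r+2)$. It follows that $\sum_{r\ge2}rh_r<h_1$ and $\sum_{r\ge1}(2r-1)h_r<1$. Using $|\sin r\theta|\le r|\sin\theta|$, we get
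$$\operatorname{Im}\Sigma_\nu>0>\operatorname{Im}(e^{-\mathrm i\alpha/2}\Sigma_\nu).$$
So $0<\arg\Sigma_\nu<\alpha/2$, which is impossible. Hence $m'<2k^2$, which contradicts $m'>M_k$ when $k\ge5$.

Now let $\ell\le3$, so that $\ell\alpha\le\pi$ and $\operatorname{Im}\Sigma_\nu>0$. The ratio $h_r(m)/h_r(m')$ increases strictly with $r$, so $\operatorname{Im}(\Sigma_m\overline{\Sigma_{m'}})>0$. Therefore $\arg\Sigma_\nu\ge\alpha$ for $\nu=m$, and also for $\nu=m'$ when $q$ is even.

This inequality is equivalent to $h_2+2h_3\cos\alpha\ge1$, with $h_r=0$ for $r>\ell$. It fails for $\ell=1$. Otherwise it reads
$$(\nu-1)(\nu-2)\cos^2\alpha\le3\quad(\ell=2),\qquad(\nu-2)(\nu-3)\cos^2\alpha\le15\quad(\ell=3).$$

- For even $q$, it fails at $\nu=m'\ge k+5$.
- For odd $q\ge5$, we have $d\ge4$, and it fails at $\nu=m\ge k+4$.
- For $q=3$, it leaves $(k,m)=(3,5)$, or $k=4$ and $6\le m\le10$. The corresponding values of $C_{m-k}^{(k)}(\sqrt3/2)$ are $15,\ 26,\ 40\sqrt3,\ 145,\ 144\sqrt3,\ 358$. None is zero.

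From now on, $a\ge2$.

#### Step 2. A size inequality

We claim that
$$a^{m'-\ell}\le\|B_{m'}\|_1^{\,d}.\tag{B.2}$$
The resultant $a^\ell\prod_{G(z)=0}B_{m'}(z)$ is an integer. It is nonzero, by (A.5) and the coprimality of $A_{m'}$ and $B_{m'}$.

Fix a prime $p$. The positive valuations of the roots of $G$ sum to $v(a)$, and the negative ones sum to $-v(a)$. If $v(z)>0$, then $v(B_{m'}(z))\ge m'v(z)$ by (A.5). Otherwise $v(B_{m'}(z))\ge\ell v(z)$. So $a^{m'}$ divides the resultant. Its absolute value is at most $a^\ell\|B_{m'}\|_1^d$, which proves (B.2).

#### Step 3. The case $k\ge5$

Let $H$ be the primitive gcd of $B_m$ and $B_{m'}$. Write $B_m=HB$ and $B_{m'}=H\tilde B$. By (A.5) and Gauss's lemma, $G$ divides both $B_m-z^mA_m$ and $\tilde BA_m-z^{m'-m}BA_{m'}$ in $\mathbb Z[z]$. By (B.1), the polynomials
$$F_1:=B_m,\qquad F_2:=\tilde BA_m$$
therefore lie in the ideal $(G,z^d)$. They are coprime over $\mathbb Q$, because $B_{m'}$ is squarefree and $B_m$ is coprime to $A_m$.

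The ring $\mathcal R:=\mathbb Z[z]/(G,z^d)$ has $G(0)^d=a^d$ elements. Since $A_m$ is the reversal of $B_m$, the primitive part of $B_m-z^mA_m$ has, modulo any prime $p$, a nonzero coefficient of degree at most $\ell$. Its divisor $G$ has the same property. Hence $1,z,\dots,z^{\ell-1}$ span $\mathcal R/p\mathcal R$ for every $p$, and so generate $\mathcal R$ additively.

Consequently, the cokernel of the Sylvester matrix of $F_1,F_2$ maps onto $\mathcal R$. The Mahler measure of $F_2$ is at most $\|B_{m'}\|_1\|A_m\|_1$. Thus (A.6) gives
$$2^d\le a^d\le|\operatorname{Res}(F_1,F_2)|\le\big(\|B_{m'}\|_1\|A_m\|_1\big)^\ell\,\|B_m\|_1^{2\ell}\le(2m')^{4\ell^2}.$$

Together with (B.2), this yields $m'\le4k^3\log_2^2(2m')$. However, $x/\log_2^2(2x)$ increases for $x\ge4$, and $\log_2(2M_k)<12\log k$ for $k\ge5$. So $m'<M_k$, a contradiction.

#### Step 4. Local structure for $k\le4$

By (A.6), inequality (B.2) now gives
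$$a^{m'-\ell}\le(2m'^{\,\ell})^d.\tag{B.3}$$
The polynomial $Q$ splits as $\prod_{i=1}^\ell(\nu-\nu_i(s))$, with
$$\nu_i(s)\in i\pm c_is^i\big(1+s\mathbb Z[[s]]\big),\qquad(c_i)=(2),\ (6,12),\ (12,60,60)\quad\text{for }\ell=1,2,3.$$
For $\ell=1$, we have $\nu_1=1+2s$. For $\ell=2$, we have $\nu_1=1+6s+12Y$ and $\nu_2=2-12Y$, where $Y(1-6s-12Y)=s^2$. For $\ell=3$, we have $\nu_1=1+12X$, $\nu_2=2-60Y$ and $\nu_3=3+60Z$, where
$$\begin{gathered}Y(1-12s-60s^2-720sY-3600Y^2)=s^2(1+2s),\\ Z\big(1-6s+30s^2+(90-360s)Z+1800Z^2\big)=s^3,\qquad X=s+5Y-5Z.\end{gathered}\tag{B.4}$$
In each case we take the solution in $s\mathbb Z[[s]]$.

Choose a prime $p\mid a$ and a root $z$ of $G$ with $t:=v(z)>0$. Then $v(s)=t$, the series converge $p$-adically, and $a\ge p^t$. We claim that each $\nu\in\{m,m'\}$ has an *index* $i\le\ell$ with
$$v(\nu-\nu_i)=\nu t+v(c_i),\qquad v(\nu-i)=it+v(c_i).\tag{B.5}$$

First, $v(\nu-i)>v(c_i)$ for some $i$. Otherwise $Q(\nu)/\prod_i(\nu-i)$ would have $p$-integral coefficients in $s$. Then $(B_\nu-z^\nu A_\nu)/B_\nu(0)$ would be a $p$-integral polynomial with constant term $1$, and could not vanish at $z$.

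For this $i$ and any $j\le\ell$, the number $i+j$ divides both $c_i$ and $c_j$. So does $i-j$ when $j\ne i$. Hence $v(\nu+\nu_j)=v(i+j)$, and $v(\nu-\nu_j)=v(i-j)$ for $j\ne i$. Moreover,
$$c_i=\prod_j(i+j)\Big/\prod_{j\ne i}|i-j|.$$
Taking valuations in $Q(\nu)=z^\nu Q(-\nu)$ gives the first equality in (B.5). The second follows because $\nu>i$.

Let $i$ and $i'$ be the indices of $m$ and $m'$.

#### Step 5. Equal indices

If $i=i'$, then $v(m'-m)=mt+v(c_i)$. Both $mt$ and $it$ are integers, so $t<1$ forces $i\ge2$ and $i\mid m$. With (B.5), this leaves four cases.

| Case | Lower bound on $m$ | Lower bound on $m'-m$ |
|---|---|---|
| $t\ge1$ | $k+2$ | $2^{m+1}$ |
| $t<1$, $i=2$ | $10$ | $2^{m/2+2}$ |
| $t<1$, $i=3$, $p=2$ | $27$ | $2^{m/3+2}$ |
| $t<1$, $i=3$, $p\ge3$ | $12$ | $3^{m/3+1}$ |

By (B.1) and (B.3), we have $(m'-\ell)/\log_2(2m'^{\,\ell})\le m-k$, and the left side increases with $m'$. In each row this inequality fails at the least $m$, and the gap widens as $m$ grows. The closest case is $k=4$, $m=10$, $m'=138$, where $6\log_2(2\cdot138^3)<134<135$.

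This settles $k=2$. For $k=3,4$, we now have $i\ne i'$. These indices are coprime, so $t$ is an integer. Put $b:=p^t\le a$. If $D\in\mathbb Z[\nu,\nu']$ vanishes at $(\nu_i,\nu_{i'})$, then (B.5) and $m'\ge m+3$ give
$$v\big(D(m,m')\big)\ge mt+v(c_i).\tag{B.6}$$

#### Step 6. Distinct indices for $k=3$

The polynomial $D:=\nu^2-\nu\nu'+\nu'^2-3$ vanishes at the pair of roots of $Q$, and $0<D(m,m')<m'^2$.

If $b\ge3$, then $m'^2>3^m$. For $m\ge5$, this contradicts (B.3).

If $b=2$, then $m'^2>2^{m+1}$. By (B.5), one of $m,m'$ is $5$ modulo $8$ and the other is $18$ modulo $32$. Inequality (B.3) leaves $m=5$ with $m'\le21$, or $m=13$ with $129\le m'\le158$. So the pair is $(5,18)$ or $(13,146)$.

The value $D(13,146)=2^7\cdot153$ contradicts (B.6). For $(5,18)$, we have $v(\nu_1-5)=6$, so
$$D(\nu_1,18)=256-8(\nu_1-5)+(\nu_1-5)^2$$
has valuation $8$. This contradicts $D(\nu_1,\nu_2)=0$ and $v(18-\nu_2)=20$.

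#### Step 7. Distinct indices for $k=4$

With $x=1+2s$, we have
$$Q(\nu)=\nu^3-6x\nu^2+(15x^2-4)\nu-15x^3+9x.\tag{B.7}$$
Put $\sigma=\nu+\nu'$, $S=\sigma^2$, $R=\nu\nu'+1$, $U=\sigma(2S-7R-1)$ and $V=7S-25R$. If $\nu,\nu'$ are distinct roots of $Q$, then Vieta's formulas give $15x^2-6\sigma x+S-R-3=0$ and $Vx=U$. Hence the following polynomial vanishes at such a pair:
$$\begin{aligned}D&:=\tfrac15\big(15U^2-6\sigma UV+(S-R-3)V^2\big)\\&=5S^3-R(45S^2-132SR+125R^2)-3(11S^2-74SR+125R^2)+3S.\end{aligned}$$

At $(m,m')$, we have $S\ge4(R-1)$ and $R\ge55$. So $V>0$, and the quadratic form in $U,V$ is positive definite. In the second line, the first bracket exceeds $10S^2$ and the second is nonnegative. Thus $0<D<5S^3$, and (B.6) and (B.3) give
$$b^mp^{v(c_i)}<5(m+m')^6,\qquad b^{m'-3}\le(2m'^3)^d,\tag{B.8}$$
where $d\le m-4$ is even.

The first inequality gives $m<\log_b(320m'^6)$. Inserting this in the second bounds $m'$, and the first then bounds $m$:

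| $b$ | $2$ | $3$ | $4$ | $5$ | $\ge7$ |
|---|---|---|---|---|---|
| $m'<$ | $2600$ | $700$ | $350$ | $210$ | $110$ |
| $m\le$ | $68$ | $36$ | $29$ | $21$ | $17$ |

Now apply the second equality in (B.5).

- For $b\ge7$, it forces $b=7$, $m\in\{8,15\}$ and $m'\in\{51,100\}$. All four pairs violate (B.8).
- For $b=5$, it forces $m\in\{6,11,16,21\}$ and $m'=127$. These pairs also violate (B.8).
- For $b=4$, it forces $m=17$.
- For $b=3$, it forces $m\in\{10,19,29\}$.
- For $b=2$, it forces $m\in\{9,18,25,35,41,50,57\}$.

To handle the last three cases, we replace $s$ by an element $s_0\in\mathbb Z_p$. Both $X$ and $Z/Y$ lie in $s+s^2\mathbb Z[[s]]$, so both have compositional inverses with integer coefficients. If $1\in\{i,i'\}$, then (B.5) makes $X$ congruent to a rational number modulo $b^m$. Otherwise it makes $Z/Y$ congruent to a rational number modulo $b^{m-2}$. Hence $s\equiv s_0$ modulo $b^m$ or $b^{m-2}$, respectively.

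For $b=2$, equation (B.4) gives $Y(s_0)\equiv20\pmod{32}$, so $\nu_2\equiv82\pmod{128}$. This excludes $m=18$ and $m=50$.

In the remaining cases, the condition $\nu_i(s_0)\equiv m$ determines $s_0$ by Hensel lifting, with two solutions when $m=29$. Table 2 lists the results. Each row can be checked against (B.7).

**Table 2.** The residues of $s_0$ are modulo $2^9$ or $3^5$. Those of the roots are modulo $2^{11}$ or $3^6$. The last column comes from (B.8).

| $b$ | $m$ | $s_0$ | $(\nu_1,\nu_2,\nu_3)$ | $m'<$ |
|---|---|---|---|---|
| 2 | 9 | 346 | (9, 850, 1251) | 84 |
| 2 | 25 | 342 | (25, 1234, 803) | 580 |
| 2 | 35 | 102 | (1753, 1490, 35) | 950 |
| 2 | 41 | 114 | (41, 722, 611) | 1150 |
| 2 | 57 | 302 | (57, 1362, 163) | 1800 |
| 4 | 17 | 412 | (17, 578, 259) | 140 |
| 3 | 10 | 84 | (10, 110, 165) | 80 |
| 3 | 19 | 51 | (19, 29, 570) | 220 |
| 3 | 29 | 174 | (442, 29, 165) | 420 |
| 3 | 29 | 213 | (505, 29, 570) | 420 |

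In each row, the bound on $m'$ is below the modulus of the roots. So $m'$ equals one of the listed residues, and six pairs survive:

| $(m,m')$ | $(41,611)$ | $(41,722)$ | $(57,163)$ | $(57,1362)$ | $(19,29)$ | $(29,165)$ |
|---|---|---|---|---|---|---|
| $p$ | 2 | 2 | 2 | 2 | 3 | 3 |
| $v(D(m,m'))$ | 15 | 17 | 15 | 15 | 8 | 11 |

Each valuation is less than $m$, contrary to (B.6). ∎

### B.2. Proof of Lemma 3.4

Let $\delta$ be the Euler operator, $(\delta\psi)(x)=x\psi'(x)$. The span $\mathcal V$ of the functions $\varphi_i$ is the solution space of $\prod_{i=1}^k(\delta-\xi_i)\psi=0$. It is invariant under $\delta$ and under dilations. For $0\le r\le\ell$, let $\psi_r\in\mathcal V$ be the solution with $\psi_r(1+s)=s^r+O(s^k)$. Write $\psi_\ell(1+s)=s^\ell+cs^k+O(s^{k+1})$.

Let $\omega_r(x)$ be the coefficient of $\varphi_j$ in the function $\psi_r(\,\cdot\,/x)$. It equals $x^{-\xi_j}$ times a polynomial in $\log x$ of degree at most $\bar\mu_j-\mu_j$. For $r=\ell$, this degree is attained. Otherwise $\psi_\ell$ would lack the term $x^{\xi_j}(\log x)^{\bar\mu_j}$. It would then solve an Euler equation of order $\ell$ and vanish to order $\ell$ at $1$, so it would be zero.

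Define
$$\Lambda=\Lambda_j:=x^\ell\omega_\ell,\qquad\lambda:=x\Lambda'/\Lambda,\qquad\rho:=\omega_{\ell-1}/\omega_\ell.$$
The function $\lambda$ and all ratios $\omega_r/\omega_\ell$ are bounded for large $x$. Comparing Taylor coefficients gives $\delta\psi_\ell=\ell\psi_{\ell-1}+(\ell+kc)\psi_\ell$. Hence $-x\omega_\ell'=\ell\omega_{\ell-1}+(\ell+kc)\omega_\ell$, that is,
$$\lambda+\ell\rho+kc=0.\tag{B.9}$$

#### Proof of Statement 1

Let $x=n+(m-1)/2$, so that the window consists of the points $x+t_i$. Let $\mathbf w$ be the vector of values of $w$ there. Write its least-squares fit as $\sum_r\eta_rx^r\psi_r(\,\cdot\,/x)$.

Up to $O(x^{-2})$, the basis functions take the values $1,t,\dots,t^{\ell-1}$ and $t^\ell+ct^k/x$ on the window. They tend to independent vectors, which proves the rank assertion. It also shows that dropping the $O(x^{-2})$ terms changes each $\eta_r$ by $O(x^{-2})\|\mathbf w\|$.

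The simplified functions span a space with orthogonal basis $T_0,\dots,T_{\ell-1},\ T_\ell+cT_{\ell+1}/x$. Since $T_\ell$ has no term in $t^{\ell-1}$,
$$\eta_\ell=\frac{\langle T_\ell+cT_{\ell+1}/x,\mathbf w\rangle}{\|T_\ell\|^2}+O(x^{-2})\|\mathbf w\|,\qquad\eta_{\ell-1}=\frac{\langle T_{\ell-1},\mathbf w\rangle}{\|T_{\ell-1}\|^2}+O(x^{-1})\|\mathbf w\|.$$
The other $\eta_r$ are $O(\|\mathbf w\|)$. The coefficient of $\varphi_j$ in the fit is $\sum_r\eta_rx^r\omega_r(x)$, so
$$(E_mw)(n)=\frac{\Lambda(x)}{\|T_\ell\|^2}\left(\Big\langle T_\ell+\frac{cT_{\ell+1}+\rho\beta T_{\ell-1}}x,\ \mathbf w\Big\rangle+O(x^{-2})\|\mathbf w\|\right).\tag{B.10}$$
Statement 1 now follows from (A.2) and $\Lambda(x)/\Lambda(n)=1+O(1/n)$.

#### Proof of Statement 2

Consider the functionals $\mathbf w\mapsto\Lambda(n)^{-1}(E_kw)(n+i)$ on $\mathbb R^m$, for $0\le i\le m-k$. They tend to the coefficient vectors of $z^i(z-1)^\ell/\ell!$, which are independent. They annihilate the $k-1$ columns of $\mathbf A_m$ other than the $j$-th. For large $n$, they therefore form a basis of the annihilator of those columns.

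The functional $\Lambda(n)^{-1}(E_mw)(n)$ lies in the same annihilator. By Statement 1, its coordinates in this basis tend to the coefficients of $P_m(z)/P_m(1)$, which are positive. Evaluating at $w=\varphi_j$ shows that the coordinates sum to $1$.

#### Proof of Statement 3

Let $h:=|\Lambda|^{1/(2k-1)}$. For bounded $t$,
$$h(x+t)=h(x)\left(1+\frac{\lambda t}{(2k-1)x}+O(x^{-2})\right).$$
Insert $w^\circ(n)=(-1)^nh(n)$ in (B.10), and use $tT_\ell=T_{\ell+1}+\beta T_{\ell-1}$. This gives
$$(E_mw^\circ)(n)=\frac{(-1)^n\Lambda(x)h(x)}{\|T_\ell\|^2}\left(\tau_\ell+\frac Kx+O(x^{-2})\right),$$
where
$$K=c\,\tau_{\ell+1}+\rho\beta\,\tau_{\ell-1}+\frac{\lambda}{2k-1}\big(\tau_{\ell+1}+\beta\tau_{\ell-1}\big).$$

For $m=k$, we have $\tau_\ell\ne0$, so $u^\circ=\Theta(\Lambda h)$. For $m\in\mathcal O$, equations (A.3) and (B.9) give $\tau_\ell=0$ and
$$K=\frac{\tau_{\ell+1}}k\,(kc+\ell\rho+\lambda)=0.$$
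Therefore $W_mu^\circ=E_mw^\circ=O(n^{-2}u^\circ)$. ∎

## References

[1] D. Borwein, *Nörlund methods of summability associated with polynomials*, Proc. Edinburgh Math. Soc. **12** (1960), 7–15.

[2] V. Cyr, *A number theoretic question arising in the geometry of plane curves and in billiard dynamics*, Proc. Amer. Math. Soc. **140** (2012), 3035–3040.

[3] Z. Deng, *A proof of the common root conjecture for Legendre polynomials*, arXiv:2609.22330, 2026.

[4] C. N. Efrem, *Learning asymptotics with convergence-rate guarantees using linear least squares*, arXiv:2607.23287, 2026.

[5] E. Gutkin, *Capillary floating and the billiard ball problem*, arXiv:1012.2448, 2010.

[6] B. Kadets and D. Mangoubi, *Root sharing and 2-adic interpolation for Legendre polynomials*, arXiv:2611.09312, 2026.

[7] K.-H. Nguyen-Dang, *Arithmetic of Jacobi polynomials*, arXiv:2611.35364, 2026.

[8] A. Savitzky and M. J. E. Golay, *Smoothing and differentiation of data by simplified least squares procedures*, Anal. Chem. **36** (1964), 1627–1639.

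[9] G. Szegő, *Orthogonal Polynomials*, 4th ed., American Mathematical Society, 1975.

[10] L. Zalcman, *Analyticity and the Pompeiu problem*, Arch. Rational Mech. Anal. **47** (1972), 237–254.
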